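# The Price of Inducing Neural Collapse: Can Shallow Networks Do Without the Push Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common recipe for imbalanced learning fixes the classifier as a simplex equiangular tight frame (ETF) and pulls each feature toward its class vertex. The theory behind it treats features as free variables. We determine its cost when a two-layer network must compute them.

Our tasks have $K$ classes, and the label is the position of the largest entry of a polynomially bounded integer vector, so a linear backbone classifies perfectly. Consider two-layer ReLU backbones with features in the unit ball and path norm at most $P$, where $K^8\le P\le e^{c\sqrt K}$. In the worst case over these tasks, their best mean alignment with the correct vertex is $(\log P)/\sqrt K$, up to a factor $O(\log\log K)$. Collapse costs path norm $\exp(K^{1/2+o(1)})$.

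We then construct a task with majority and minority classes, and allow any path norm budget between $K^2$ and $e^{o(\sqrt K)}$. If each group keeps a constant share of the training weight, every near-minimizer of the population dot-regression loss misclassifies almost all minority inputs. This holds with a norm constraint or a fixed quadratic penalty on the features, and also for the square loss. Cross entropy, with the same backbones and a rescaled copy of the same ETF, has vanishing error. The results are worst-case and asymptotic in $K$. The separation in accuracy does not cover per-sample normalized features.

## 1 Introduction

A classification network consists of a backbone, which computes a feature, and a linear classifier. Late in training on balanced data, the features of each class often gather at one vertex of a simplex ETF, and the classifier vectors align with those vertices. This is *neural collapse* [2]. Under imbalance the classifier vectors of rare classes may merge, which is called *minority collapse* [3].

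Yang et al. [1] proposed to impose the collapsed geometry from the start. They freeze the classifier as an ETF and split the cross entropy (CE) gradient into a pull toward the correct vertex and a push away from the others. Since the pull already points to the optimum, they discard the push and obtain the dot-regression (DR) loss. In the layer-peeled model, where each feature is a free variable, CE and DR have the same minimizer under any imbalance.

A real backbone has a limited budget. To classify an input, it only has to give the correct class the largest score. To collapse the input, it has to find that largest score and erase all the others. A pull-only loss asks for the second computation. This leads to our question:

*How much more does it cost to collapse than to classify, and what does a pull-only loss do when the backbone cannot pay?*

We answer both parts for two-layer backbones, on tasks that a linear backbone already solves. Our contributions are as follows.

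- We prove that the worst-case alignment attainable with bounded features and path norm $P$ is $(\log P)/\sqrt K$, up to a factor $O(\log\log K)$, for $K^8\le P\le e^{c\sqrt K}$.
- We show that normalization does not remove the exponential cost if every input must collapse. At unit root-mean-square feature length, even a fixed positive cosine on all inputs needs path norm $e^{\Omega(\sqrt K)}$.
- We separate CE from the DR and square losses in population accuracy, for constrained or penalized features and budgets from $K^2$ to $e^{o(\sqrt K)}$. The classifier is a perfect ETF, yet the minority *features* collapse onto majority vertices.
- We extend the lower bounds to shift-invariant kernel machines and to constant-depth tanh networks with polynomial weights and moderately bounded pre-activations. After a translation of the task, the alignment bound holds for every frozen feature map.

## 2 Related Work

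**Neural collapse.** With free features, CE and the square loss share the collapsed optimum [4], and so does DR with a fixed ETF [1]. Hong and Ling [5] give conditions under which shallow networks can collapse a training set exactly. Their general construction needs a width that grows with the number of samples. Collapse is asymptotically optimal in deep regularized residual networks [6]. Experiments suggest that collapse on training data often fails to carry over to test data [7], and partial collapse has been advocated for long-tailed data [8]. We quantify the weight norm that approximate collapse requires.

**Losses for many classes.** The square loss is often competitive with CE in practice, although it needs rescaling when there are many classes [9]. For linear predictors, one-versus-all methods are weaker than methods that compare scores [10], and consistency depends on the hypothesis class [11]. Kernels can convert one kind of separability into the other at superpolynomial cost [12]. Our separation allows feature learning, any width, and norm $e^{o(\sqrt K)}$.

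**Lower bounds for shallow models.** Fourier analysis of two-layer networks goes back to Barron [13]. It underlies depth separations [14], including those for the maximum function [15]. Our proof uses the polynomial method [16] and Beigel's idea of iterating an estimate through priority levels [17]. The use of Chebyshev polynomials to build nearly indistinguishable mixtures follows [20]. Special cases of an exponential cost can be deduced from communication complexity [18, 19], as Appendix F explains.

## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $|\cdot|$ is the Euclidean norm.

### 3.1 The ETF Classifier

A simplex ETF consists of unit vectors $w_1,\dots,w_K\in\mathbb R^d$ with $\langle w_k,w_l\rangle=-1/(K-1)$ for $k\ne l$. Its Gram matrix has norm $K/(K-1)\le2$, so

$$\sum_k\langle w_k,h\rangle^2\le2|h|^2,\qquad \Big|\sum_ka_kw_k\Big|^2\le2\sum_ka_k^2. \tag{1}$$

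A backbone $h$ predicts $\arg\max_k\langle w_k,h(x)\rangle$. Its *alignment* on an example $(x,y)$ is $\langle w_y,h(x)\rangle$. After rescaling, the DR problem of [1] is to minimize $(1-\langle w_y,h\rangle)^2$ subject to $|h|\le1$.

**Definition 1.** Let $\mathcal X=\{-K^2,\dots,K^2\}^K$. An *argmax task* is a distribution of pairs $(x,y)$ in which $x\in\mathcal X$ has a unique largest entry, at position $y$. It is *balanced* if $y$ is uniform.

The linear backbone
$$h_{\rm lin}(x)=K^{-3}\sum_kx_kw_k$$
has $|h_{\rm lin}|\le1$ and solves every argmax task. Its correct score exceeds every other score by at least $K^{-3}$.

### 3.2 Backbones in Place of Free Features

For a scalar or vector-valued function $g$ on a finite grid, define the Fourier norm

$$\|g\|_A=\inf\Big\{\sum_j|c_j| \;:\; g(x)=\sum_jc_je^{i\langle\xi_j,x\rangle}\text{ on the grid}\Big\}.$$

It dominates the supremum norm, is submultiplicative, and does not increase under an affine substitution into the grid.

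**Definition 2.** A backbone $h$ is *$B$-simple* on a task if there is a real $\tilde h$ with $\|\tilde h\|_A\le B$ and $|h-\tilde h|\le1/K$ on the support of the task.

A *two-layer backbone* and its *path norm* are

$$h(x)=v_0+\sum_jv_j\,\sigma(\langle a_j,x\rangle+b_j),\qquad P=|v_0|+\sum_j|v_j|\,(1+|a_j|+|b_j|).$$

Here $\sigma$ is 1-Lipschitz with $|\sigma(0)|\le1$, and the width is arbitrary.

**Proposition 1.**

(a) A two-layer backbone of path norm $P$ has $\|h\|_A\le CK^3P$.

(b) Suppose the coordinates of $h$ lie in the RKHS of a continuous shift-invariant kernel with diagonal at most 1, and their squared norms sum to at most $B^2$. Then $\|h\|_A\le B$.

(c) Let $\Lambda\ge K$ and $M\ge2$. Suppose each coordinate of $g_0$ is a two-layer network of path norm at most $\Lambda$. For $1\le j\le J$ let $g_j=A_j\tanh(g_{j-1})+b_j$, where the absolute values of the entries of $(A_j,b_j)$ sum to at most $\Lambda$. If $\|g_j\|_\infty\le M$ on the support for all $j<J$, then $g_J$ is $B$-simple with
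$$\log B\le\big(CJM\log(\Lambda M)\big)^J\log\Lambda .$$

*Proof.* See Appendix D. ∎

In (c), we have $\log B=o(\sqrt K)$ when $J$ is fixed, $\Lambda$ is polynomial in $K$, and $M\le K^{1/(2J)-\epsilon}$ for a fixed $\epsilon>0$.

## 4 Main Results

### 4.1 A Limit on Alignment

**Theorem 1.** Let $K$ be even and $K\le B\le e^{c\sqrt K}$. There is a balanced argmax task on which every ETF and every $B$-simple backbone satisfy

$$\mathbb E\,\langle w_y,h(x)\rangle^2\;\le\;\frac{C\log^2B}{K}\;\mathbb E\,|h(x)|^2+\frac C{K^2}. \tag{2}$$

Moreover, let $K\le B'\le B$ and draw $N\ge(B')^{12}$ independent examples. With probability at least $1-e^{-K}$, inequality (2) holds with sample means for all $B'$-simple backbones at once.

*Proof.* See Appendix A. ∎

**Remark 1.** The bound does not depend on the loss, on the optimizer, or on whether the ETF was frozen or learned. The class-conditional laws can be combined with any class frequencies, and (2) then concerns the class-balanced mean.

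The task is generated in rounds. Each round raises a random set of scores to a new highest level, and the process stops at a random time. We choose the sizes of these sets so that a simple backbone cannot tell which of the last $K/\log^2B$ levels is the final one. It must therefore spread its squared length over the classes at all those levels.

The right side of (2) scales with $\mathbb E|h|^2$, so the theorem also controls directions.

**Corollary 1.** Fix $\kappa\in(0,1]$. For every large even $K$ there is a balanced argmax task on which no $e^{c\kappa\sqrt K}$-simple backbone satisfies both
$$\mathbb E|h|^2\ge1\qquad\text{and}\qquad\langle w_y,h(x)\rangle\ge\kappa|h(x)|\ \text{ on every example}.$$
For a sample of size $K^{12}\le N\le e^{c\kappa\sqrt K}$, with probability at least $1-e^{-K}$, no $N^{1/12}$-simple backbone satisfies both conditions on the sample.

The first condition only fixes the scale. The second is unchanged by normalizing each feature.

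**Corollary 2.** Take the task of Theorem 1, and let $\Phi$ be any map from $\mathbb Z^K$ into the unit ball of a real Hilbert space. There is a translation $s\in\{1,\dots,K^3\}^K$ such that (2) holds for every $h(x)=V\Phi(x+s)$ with $\|V\|_{\rm op}\le B$.

This covers linear maps on a pretrained network, and tangent kernels of any depth. Both corollaries are proved in Appendix A.

### 4.2 Matching Constructions

**Theorem 2.** Consider any distribution with inputs in the unit ball. Suppose there are vectors $\theta_k$ with $|\theta_k|\le1$ and a margin $\gamma\in(0,1]$ such that $\langle\theta_y-\theta_k,x\rangle\ge\gamma$ for every example and all $k\ne y$.

(a) For each integer $D\ge4$, some two-layer ReLU backbone of path norm at most $CK\gamma^{-2}(C\log(2/\gamma))^D$ satisfies, on every example,
$$|h|\le1,\qquad\langle w_y,h\rangle\ge\tfrac1{20}\min\{1,D/\sqrt K\},\qquad|h-w_y|\le8K/D^2 .$$

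(b) A ReLU backbone with two hidden layers, $K^2$ neurons and weights $O(1/\gamma)$ achieves $h(x)=w_y$ exactly.

(c) Some two-layer ReLU backbone of path norm at most $\exp(C\log^2K\,\log(K/\gamma))$ satisfies $|h-w_y|\le1/K$ with probability at least $1-1/K$. Its features may be very long on the remaining inputs.

*Proof.* See Appendix B. ∎

**Corollary 3.** Let $\mathcal A(K,P)$ be the infimum over argmax tasks of $\sup_h\mathbb E\langle w_y,h\rangle$. The supremum is over two-layer ReLU backbones with path norm at most $P$ and $|h|\le1$ on the support. For large even $K$ and $K^8\le P\le e^{c\sqrt K}$,

$$\frac{c\log P}{\sqrt K\,\log\log K}\;\le\;\mathcal A(K,P)\;\le\;\frac{C\log P}{\sqrt K}.$$

**Remark 2.** By Theorems 1 and 2(a), reaching any fixed alignment in $(0,1)$ has worst-case cost between $e^{\Omega(\sqrt K)}$ and $e^{O(\sqrt K\log\log K)}$. Parts (b) and (c) give two ways to avoid this cost. One can add a layer, or one can normalize the features and give up on a small fraction of the inputs.

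### 4.3 Rethinking the Push Gradient

A network may fail to collapse and still classify well. We now show that training it toward collapse can destroy its accuracy.

Let classes $1,\dots,K_A$ be the majority, where $1\le K_A\le K/2$ and $K-K_A$ is even. Write $\mathbb E_{\rm maj}$ and $\mathbb E_{\rm min}$ for expectations within the two groups, with uniform labels in each. For a loss $\ell$, the population risk is

$$R(h)=\alpha\,\mathbb E_{\rm maj}\,\ell+(1-\alpha)\,\mathbb E_{\rm min}\,\ell .$$

The number $\alpha$ accounts for both the imbalance and any reweighting of the groups. The class-balanced weights of [1] give $\alpha=K_A/K$. Limits below are taken as $K\to\infty$, with $\alpha$ in a fixed compact subinterval of $(0,1)$.

**Theorem 3.** Let $B\ge K$ and $\log B=o(\sqrt K)$. There are argmax tasks in which every input determines a majority class $z=z(x)$, the map $h_0(x)=w_{z(x)}$ is linear, and the following hold for every sequence of $B$-simple backbones $h$.

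(a) *Pull-only losses.* Let $\ell=\varphi(\langle w_y,h\rangle)$, where $\varphi$ is a fixed continuous function on $[-1,1]$ whose only minimizer is 1. If $|h|\le1$ on the support and $R(h)\le R(h_0)+o(1)$, then
$$\mathbb E_{\rm min}|h-w_z|^2\to0 .$$

(b) *Quadratic losses.* Let $\ell=1-2\langle w_y,h\rangle+a\langle w_y,h\rangle^2+\beta|h|^2$ with fixed $a\ge0$ and $\beta>0$. Put $m=\alpha/(a\alpha+\beta)$. If $R(h)\le R(mh_0)+o(1)$, then
$$\mathbb E_{\rm min}|h-mw_z|^2\to0 .$$

In both cases the classification error on the minority group tends to 1.

(c) *Cross entropy.* Let $\ell$ be the CE loss with logits $K^4\langle w_k,h\rangle$. If $R(h)\le R(h_{\rm lin})+o(1)$, then the error on each group tends to 0.

*Proof.* See Appendix C. ∎

**Remark 3.** Part (a) includes the constrained DR loss. Part (b) includes DR with an $\ell_2$ feature penalty ($a=1$) and the square loss $|h-w_y|^2$ ($a=0$, $\beta=1$). The maps $h_0$, $mh_0$ and $h_{\rm lin}$ are two-layer ReLU networks of path norm $O(K)$. The theorem therefore applies to *every* near-minimizer over two-layer ReLU backbones of path norm at most $P$, for $K^2\le P\le e^{o(\sqrt K)}$. With $K_A\sim\epsilon K$ and class-balanced weights, DR has balanced error at least $1-\epsilon-o(1)$, while CE has error $o(1)$.

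**Remark 4.** Parts (a) and (c) can use the same backbones, the same feature constraint and the same classifier. Lengthening the classifier vectors only multiplies the constrained DR loss by a constant. With free features, these two problems have identical minimizers [1]. The difference is that CE, through its push term, rewards a small lead over the other scores. A fixed pull-only loss gains almost nothing from such a lead, and it prefers to collapse the majority classes.

## 5 Conclusion

In the worst case, a two-layer backbone needs path norm $\exp(K^{1/2+o(1)})$ to collapse a task that a linear map classifies with inverse-polynomial margin. Below that budget, losses that are equivalent in the layer-peeled model can have opposite minority accuracy. Freezing an ETF keeps the classifier vectors apart, but it does not keep minority features away from majority vertices. Appendix E lists the limitations, and Appendix F compares the results with the closest earlier bounds.

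## References

[1] Y. Yang, S. Chen, X. Li, L. Xie, Z. Lin, D. Tao. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? NeurIPS, 2022.

[2] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[3] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[4] J. Zhou et al. Are all losses created equal: A neural collapse perspective. NeurIPS, 2022.

[5] W. Hong, S. Ling. Beyond unconstrained features: Neural collapse for shallow neural networks with general data. arXiv:2409.01832.

[6] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. 2025.

[7] L. Hui, M. Belkin, P. Nakkiran. Limitations of neural collapse for understanding generalization in deep learning. 2022.

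[8] H. Hwang, C. Hur, D. Kim. Full collapse is suboptimal: Controlled partial neural collapse for long-tailed recognition. arXiv:2610.36460.

[9] L. Hui, M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. ICLR, 2021.

[10] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. NeurIPS, 2012.

[11] P. Long, R. Servedio. Consistency versus realizable H-consistency for multiclass classification. ICML, 2013.

[12] A. Beygelzimer et al. Bandit multiclass linear classification: Efficient algorithms for the separable case. ICML, 2019.

[13] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[14] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[15] I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? arXiv:2307.09212.

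[16] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[17] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. Computational Complexity, 1994.

[18] A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.

[19] H. Buhrman, N. Vereshchagin, R. de Wolf. On computation and communication with small bias. CCC, 2007.

[20] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

[21] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.

[22] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. Combinatorica, 1994.

## Appendix A: Proof for Theorem 1

### A.1 The hard distribution

For $u\in\mathbb Z^n$, put $\bar u=(u,-u)\in\mathbb Z^{2n}$. Let $\operatorname{top}(u)$ be the set of positions of the largest entries of $\bar u$.

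**Lemma 1.** Let $n,D,L$ be positive integers with $\delta:=2^{12}LD^2/n\le1$. Put $T=L(D+1)$ and $U=\{-2T,\dots,2T\}^n$. There is a law $\mu=\omega\mu_0+(1-\omega)\mu_+$ with support $U$ and $\omega\le5/L$ that has the following properties.

Both $\mu_0$ and $\mu_+$ are invariant under signed permutations. We have $\|u\|_\infty\le T$ under $\mu_0$ and $\|u\|_\infty>T$ under $\mu_+$. All nonnegative functions $g,q_1,\dots,q_{2n}$ on $U$ satisfy

$$\mathbb E_\mu\,g\ \ge\ (1-\delta)\,\mathbb E_{\mu_0}g-n^22^{-D}\|g\|_A, \tag{3}$$

$$\mathbb E_\mu\max_{k\in\operatorname{top}(u)}q_k\ \le\ \frac{12}L\,\mathbb E_\mu\sum_kq_k+n^22^{-D}\sum_k\|q_k\|_A. \tag{4}$$

*Proof.* Put $\rho=2^{-8}$ and $\eta=\delta/L=2^{12}D^2/n$. Note that $n\ge2^{12}$ and $T\le n/2^{11}$.

**Step 1: a law for the rates.** Let $\lambda_0,\dots,\lambda_{2D}$ be the extremal points of the Chebyshev polynomial $\mathsf T_{2D}$, moved affinely to $[1/n,\rho]$. Lagrange interpolation gives numbers $c_j$ such that $f(0)=\sum_jc_jf(\lambda_j)$ whenever $\deg f\le2D$. Since 0 lies outside the interval, the $c_j$ alternate in sign. Hence

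$$\sum_j|c_j|=\mathsf T_{2D}\Big(1+\frac2{\rho n-1}\Big)\le\exp\Big(\frac{16D^2}{\rho n}\Big)=e^\eta .$$

We used $\mathsf T_r(\cosh s)=\cosh(rs)\le e^{r^2s^2/2}\le e^{r^2(\cosh s-1)}$.

Set $b_j=c_j(1-\lambda_j)^D$. Interpolating $(1-\lambda)^Df(\lambda)$ gives

$$f(0)=\sum_jb_jf(\lambda_j)\qquad\text{whenever }\deg f\le D. \tag{5}$$

The sum $Z=\sum_j|b_j|$ is at most $e^\eta$, and $f=1$ shows that it is at least 1. Let $\nu$ give mass $|b_j|/Z$ to $\lambda_j$. Then

$$\mathbb E_\nu(1-\lambda)^{-D}=Z^{-1}\sum_j|c_j|\le e^\eta. \tag{6}$$

**Step 2: the process.** Let $u^0$ be uniform on $\{-T,\dots,T\}^n$, and call its law $\mu_0$. In round $t=1,\dots,T$, draw a fresh rate $\lambda^{(t)}\sim\nu$. Reset each coordinate independently with probability $\lambda^{(t)}$ to $\pm(T+t)$, using an independent fair sign. Write $u^t$ for the result and $\mathbb E_tg=\mathbb E\,g(u^t)$.

Call a round *empty* if it resets no coordinate. Every rate is at least $1/n$, so a round is empty with probability at most $1/e$, independently of the past.

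Let $\mu$ be the law of $u^t$ at an independent random time with probabilities $p_t\propto e^{-t/L}$, $0\le t\le T$. Its support is $U$. We have

$$p_t\le e^{-t/L}\le e^{-\eta t},\qquad p_0\le e/L,\qquad\sum_ttp_t\le L .$$

Let $\omega$ be the probability that all rounds up to the stopping time are empty. Then $\omega\le p_0/(1-1/e)\le5/L$. Conditional on this event, the law is $\mu_0$. Define $\mu_+$ as the law conditional on its complement. The symmetry and support claims follow from the construction.

**Step 3: the dependence on the next rate is bounded on a disc.** Let $\chi=\chi(\xi)$ be the characteristic function of the uniform law on $\{-T,\dots,T\}$. It is real. We first show that

$$1-\cos(a\xi)\le32(1-|\chi|)\qquad\text{for integers }|a|\le2T. \tag{7}$$

For $0\le a\le T$, there are more than $(2T+1)/2$ pairs $(j,j+a)$ in $\{-T,\dots,T\}$. Each satisfies
$$|e^{ia\xi}-1|^2\le2|e^{i(j+a)\xi}-\chi|^2+2|e^{ij\xi}-\chi|^2 .$$
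Sum over these pairs and use $\sum_j|e^{ij\xi}-\chi|^2=(2T+1)(1-\chi^2)$. This gives $|e^{ia\xi}-1|^2\le8(1-\chi^2)\le16(1-|\chi|)$. Splitting $a\le2T$ into two parts loses a factor 4. Since $|e^{ia\xi}-1|^2=2(1-\cos a\xi)$, this proves (7).

Fix $t<T$ and condition on the first $t$ rates. The coordinates of $u^t$ are now independent and have a common symmetric law. Let $\psi$ be its characteristic function. A coordinate has never been reset with probability $\Pi=\prod_{s\le t}(1-\lambda^{(s)})$, so
$$|\psi|\le1-\Pi(1-|\chi|).$$
By (7), both $\psi(\xi)$ and $\cos((T+t+1)\xi)$ lie in $[1-32(1-|\chi|),\,1]$.

One more round at rate $\lambda$ changes the characteristic function to
$$\psi(\xi)+\lambda\big(\cos((T+t+1)\xi)-\psi(\xi)\big).$$
If $\Pi\ge1/2$, this expression has modulus at most 1 for every *complex* $\lambda$ with $|\lambda|\le1/64=4\rho$.

Let $F(\lambda)$ be the conditional expectation of $g(u^{t+1})$ when the next rate is $\lambda$. It is a polynomial in $\lambda$. The expectation of a character $e^{i\langle\xi,u\rangle}$ is a product of $n$ expressions of the above form. Summing over a Fourier representation of $g$ gives

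$$|F(\lambda)|\le\|g\|_A\qquad\text{if }\Pi\ge1/2\text{ and }|\lambda|\le4\rho. \tag{8}$$

**Step 4: a nonnegative function loses little in one round.** Suppose $\Pi\ge1/2$. By (8) and Cauchy's estimates, the degree-$D$ Taylor polynomial $f$ of $F$ satisfies $|F-f|\le4^{-D}\|g\|_A$ on $[0,\rho]$. Since $F\ge0$ there, (5) gives

$$F(0)=\sum_jb_jf(\lambda_j)\le e^\eta\big(\mathbb E_\nu F+4^{-D}\|g\|_A\big).$$

When $\Pi<1/2$, we use only $F(0)\le\|g\|_A$ and $\mathbb E_\nu F\ge0$. By (6) and Markov's inequality for $\Pi^{-D}$, this case has probability at most $2^{-D}e^{\eta t}$. Averaging over the first $t$ rates yields

$$\mathbb E_{t+1}g\ge e^{-\eta}\,\mathbb E_tg-2e^{\eta t}2^{-D}\|g\|_A .$$

Iterate this inequality and use $p_te^{\eta t}\le1$. For $0\le s\le t\le T$ we obtain

$$p_t\,\mathbb E_tg\ \ge\ p_te^{-\eta(t-s)}\,\mathbb E_sg-2T\,2^{-D}\|g\|_A. \tag{9}$$

Take $s=0$ and sum over $t$. Since $\sum_tp_te^{-\eta t}\ge1-\eta L$ and $2T(T+1)\le n^2$, this proves (3).

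**Step 5: each level is counted at $L$ different times.** Define the *level* of position $k$ as $(\bar u_k-T)_+$. Let $Q_s(u)$ be the sum of $q_k(u)$ over the positions of level $s$. Thus $\sum_{s=0}^TQ_s=\sum_kq_k$.

The indicator that a coordinate equals a given value is an average of $4T+1$ characters, so its Fourier norm is at most 1. The indicator of level 0 is one minus $T$ such indicators. Therefore
$$\Sigma:=\sum_s\|Q_s\|_A\le(2T+1)\sum_k\|q_k\|_A .$$

Put $a_s=p_s\mathbb E_sQ_s$. Apply (9) to $Q_s$ for each $s\le LD$ and each $t\in\{s,\dots,s+L-1\}$. In this range $p_te^{-\eta(t-s)}\ge e^{-2}p_s$. All other pairs $(s,t)$ contribute nonnegative terms, so

$$\mathbb E_\mu\sum_kq_k=\sum_{s,t}p_t\mathbb E_tQ_s\ge Le^{-2}\sum_{s\le LD}a_s-2LT\,2^{-D}\Sigma .$$

For $s>LD$ we have $a_s\le e^{-D}\|Q_s\|_A$. Hence

$$\sum_sa_s\le\frac{e^2}L\,\mathbb E_\mu\sum_kq_k+(2e^2T+1)2^{-D}\Sigma. \tag{10}$$

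Finally, let $s$ be the last nonempty round up to time $t$, or 0 if there is none. Then $u^t=u^s$, and every position in $\operatorname{top}(u^t)$ has level $s$. It follows that

$$\max_{k\in\operatorname{top}(u^t)}q_k(u^t)\le\sum_{s\le t}Q_s(u^s)\,\mathbf 1\{\text{rounds }s+1,\dots,t\text{ are empty}\}.$$

The indicator is independent of $u^s$ and has mean at most $e^{-(t-s)}$. Since $p_t\le p_s$, the left side of (4) is at most $(1-1/e)^{-1}\sum_sa_s$. Now apply (10). The main coefficient is at most $12/L$, and the error is at most $76T^22^{-D}\sum_k\|q_k\|_A$. As $76T^2\le n^2$, this proves (4). ∎

### A.2 The population bound

Take
$$n=K/2,\qquad D=\lceil8\log_2B\rceil,\qquad L=\lfloor n/(2^{12}D^2)\rfloor .$$
If $c$ is small enough, then $L\ge1$ and $1/L\le C\log^2B/K$.

Draw $u\sim\mu$ and an independent uniform permutation $\pi$ of the vector $(1,\dots,2n)$. Set

$$x=K\bar u+\pi. \tag{11}$$

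Then $x\in\mathcal X$, its entries are distinct, and its largest entry is at a position $y\in\operatorname{top}(u)$. Signed permutations of $u$ act transitively on the positions of $\bar u$, so $y$ is uniform.

Apply (4) for each fixed $\pi$ and average. All nonnegative functions $q_k$ on $\mathcal X$ with $\|q_k\|_A\le eB^2$ then satisfy

$$\mathbb E\,q_y\le\frac{12}L\,\mathbb E\sum_kq_k+K^{-3}, \tag{12}$$

because $n^22^{-D}\cdot K\cdot eB^2\le K^3B^{-6}\le K^{-3}$.

Take $q_k=\langle w_k,\tilde h\rangle^2$ and use (1). This proves (2) for $\tilde h$. The bound transfers to $h$ through
$$\langle w_y,h\rangle^2\le2\langle w_y,\tilde h\rangle^2+2K^{-2},\qquad|\tilde h|^2\le2|h|^2+2K^{-2}.$$

### A.3 The sample bound

Let $\Delta$ be the largest deviation between the sample mean and the true mean of $\mathbf 1\{y=k\}e^{i\langle\xi,x\rangle}$, over all $k$ and $\xi$.

Inputs are integer vectors with $\|x\|_1\le K^3$. A grid of at most $(CK^3N)^K$ frequencies in $[0,2\pi]^K$ therefore approximates every character within $1/N$. Hoeffding's inequality and a union bound give $\Delta\le C\sqrt{K\log N/N}$ with probability at least $1-e^{-K}$.

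If $\|\tilde h\|_A\le B'$, then $\langle w_k,\tilde h\rangle^2$ and $|\tilde h|^2$ have Fourier norm at most $(B')^2$. So both means in (2), evaluated at $\tilde h$, deviate by at most $K(B')^2\Delta\le CK^{-2}$. Transfer the bound to $h$ as before. ∎

### A.4 Corollaries 1 and 2

For Corollary 1, take $B=e^{c\kappa\sqrt K}$, with $c$ so small that the coefficient in (2) is at most $\kappa^2/2$. The cosine condition and (2) would give $\frac{\kappa^2}2\mathbb E|h|^2\le C/K^2$. This contradicts $\mathbb E|h|^2\ge1$ for large $K$. The sample statement follows in the same way, with $B'=N^{1/12}$.

For Corollary 2, let $S=\{1,\dots,K^3\}^K$. Suppose that each $s\in S$ has a map $V_s$ that violates (2). Define

$$q_k(x)=\frac1{|S|}\sum_{s\in S}\langle w_k,V_s\Phi(x+s)\rangle^2=\frac1{|S|}\sum_{s\in S}\big\langle(V_s^*w_k)^{\otimes2},\,\Phi(x+s)^{\otimes2}\big\rangle .$$

On $\mathcal X$ this is a correlation of two Hilbert-valued sequences, which we may take to be supported on $S$ and on $S+\mathcal X$. Parseval's identity and Cauchy–Schwarz give

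$$\|q_k\|_A\le B^2\big(|S+\mathcal X|/|S|\big)^{1/2}=B^2(1+2/K)^{K/2}\le eB^2 .$$

Here a Fourier integral bounds $\|\cdot\|_A$ just as a sum does, by the triangle inequality in a finite-dimensional normed space. By (12) and (1), inequality (2) holds on average over $s$. This is a contradiction. ∎

## Appendix B: Proof for Theorem 2

**A weighted norm.** Define $\|\cdot\|_\gamma$ on the unit ball like $\|\cdot\|_A$, with $\sum_j|c_j|(1+\gamma|\xi_j|)^2$ in place of $\sum_j|c_j|$. It is submultiplicative.

Every $f\in C^2[-1,1]$ satisfies
$$f(t)=f(-1)+f'(-1)(t+1)_++\int_{-1}^1f''(s)(t-s)_+\,ds .$$
Apply this to each sine and cosine in a representation of a real function $g$. Then truncate the series and take Riemann sums. This shows that $g$ is a uniform limit of two-layer ReLU networks of path norm at most $C\gamma^{-2}\|g\|_\gamma$.

Let $b$ be the 8-periodic indicator of $[-\gamma/2,3]$, convolved with a fixed smooth probability density rescaled to $[-\gamma/2,\gamma/2]$. Then $0\le b\le1$, with $b=0$ on $[-3,-\gamma]$ and $b=1$ on $[0,2]$. For $j\neq0$, its $j$-th Fourier coefficient is at most $C|j|^{-1}(1+\gamma|j|)^{-3}$ in modulus. Hence
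$$\big\|b(\langle\theta_l-\theta_k,\cdot\rangle)\big\|_\gamma\le\Lambda:=C\log(2/\gamma).$$

**Part (a).** We apply a Chebyshev-type polynomial to the rank of each score, in the spirit of [16, 21]. Put

$$r_k=\sum_{l\ne k}b(\langle\theta_l-\theta_k,x\rangle),\qquad f(s)=\frac{1-\mathsf T_D(1-2s)}{2D^2s},\qquad q_k=f(r_k/K).$$

The function $f$ is a polynomial, and $f(\sin^2t)=\sin^2(Dt)/(D\sin t)^2$. So $f(0)=1$ and $0\le f(s)\le\min\{1,1/(D^2s)\}$ on $[0,1]$.

The coefficients of $\mathsf T_D(1-2s)$ alternate in sign, so their absolute values sum to $\mathsf T_D(3)\le6^D$. Thus $g=\sum_kq_kw_k$ has $\|g\|_\gamma\le K(6\Lambda)^D$.

We have $r_y=0$, so $q_y=1$. Order the other classes by decreasing score. The $j$-th of them has $r_k\ge j$. With $A=K/D^2$,

$$\sum_{k\ne y}q_k^2\le\sum_{j\ge1}\min\{1,A/j\}^2\le2\min\{A,A^2\}.$$

By (1), $|g-w_y|\le\varepsilon:=2\min\{\sqrt A,A\}$. By Cauchy–Schwarz,
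$$\langle w_y,g\rangle\ge1-\sqrt{2A/(K-1)}\ge1-2/D\ge1/2 .$$

Approximate $g$ within $\min\{\varepsilon,1/4\}$ by a ReLU network, and divide by $1+2\varepsilon$. The resulting $h$ satisfies
$$|h|\le1,\qquad\langle w_y,h\rangle\ge\frac1{4+8\varepsilon},\qquad|h-w_y|\le4\varepsilon .$$
These imply the stated bounds.

**Part (b).** As in the construction for the maximum in [15], take
$$h(x)=\sum_kw_k\Big(1-\sum_{l\ne k}\big(1+\langle\theta_l-\theta_k,x\rangle/\gamma\big)_+\Big)_+ .$$
The inner sum is 0 for $k=y$ and at least 2 otherwise.

**Part (c).** We use the classical probabilistic polynomial for OR [22]. Draw $t$ uniformly from $[0,\gamma/2]$ and put $\gamma'=\gamma/(4K^3)$. Using a translate of the smooth step above with width $\gamma'$, let $b_{kl}$ equal 0 when $\langle\theta_l-\theta_k,x\rangle\le t$ and 1 when this difference is at least $t+\gamma'$.

For a fixed example, all $b_{kl}$ lie in $\{0,1\}$ except with probability $1/(2K)$. Also, $b_{yl}=0$ for all $l\ne y$, and $b_{ky}=1$ for all $k\ne y$.

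For each density $2^{-j}$ with $1\le j\le\lceil\log_2K\rceil+1$, draw $\lceil C\log K\rceil$ independent random subsets of the classes with that density. Let
$$q_k=\prod_S\Big(1-\sum_{l\in S\setminus\{k\}}b_{kl}\Big),$$
where the product runs over all the subsets drawn. Then $q_y=1$.

Let $k\ne y$, and suppose that exactly $r\ge1$ of the $b_{kl}$ equal 1 and the rest equal 0. A subset with density in $[1/(4r),1/(2r)]$ contains exactly one of these $r$ indices with probability at least $1/8$. So $q_k=0$ except with probability $1/(2K^2)$.

By averaging, some choice of $t$ and of the subsets gives $\sum_kq_kw_k=w_y$ on a set of examples of probability at least $1-1/K$. This function has $\|\cdot\|_{\gamma'}$ at most $K(CK\log(2/\gamma'))^{C\log^2K}$. Approximate it within $1/K$ by a ReLU network. ∎

**Proof of Corollary 3.** The upper bound follows from Proposition 1(a), Theorem 1 and Cauchy–Schwarz.

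For the lower bound, divide the inputs by $K^{5/2}$. Every argmax task then has margin $\gamma=K^{-5/2}$ in the unit ball, and absorbing the division into the first layer does not increase the path norm. Part (a) costs at most $CK^6(C\log K)^D$. Take $D=\lfloor\log P/(8\log(C\log K))\rfloor$. ∎

## Appendix C: Proof for Theorem 3

**The task.** Apply Lemma 1 with

$$n=\frac{K-K_A}2,\qquad D=\lceil8\log_2B\rceil,\qquad L=\Big\lfloor\Big(\frac n{2^{12}D^2}\Big)^{1/2}\Big\rfloor .$$

Since $n\ge K/4$ and $D=o(\sqrt K)$, we have $L\to\infty$, $\delta\to0$ and $\omega\to0$.

Draw $z$ uniformly from the majority classes. Set $x_z=K(T+1)$, and set the other majority coordinates to 0. Fill the $2n$ minority coordinates independently by (11). Use $u\sim\mu_0$ for a majority example and $u\sim\mu_+$ for a minority example.

Because $2n\le K-1$, the largest entry is $x_z$ in the first case and a minority coordinate in the second. Labels are uniform within each group. Also,
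$$h_0(x)=w_z=\frac1{K(T+1)}\sum_{k\le K_A}x_kw_k$$
is linear.

**Two estimates.** In both (a) and (b), $|h|^2$ has bounded mean on each group. In (a) this is immediate. In (b) it follows from $\ell\ge\beta|h|^2-2|h|$ and $R(h)\le R(mh_0)+o(1)=O(1)$.

Apply (4) to $q_k=\langle w_k,\tilde h\rangle^2$ for the minority classes $k$, with $z$ and $\pi$ fixed, and then average. Since $L\to\infty$ and $\omega\to0$,

$$\mathbb E_{\rm min}\langle w_y,h\rangle^2\to0. \tag{13}$$

Next put $f=\langle w_z,\tilde h\rangle$ and fix a real number $r$. For fixed $z$ and $\pi$, the function $(r+f)^2$ is nonnegative and has Fourier norm at most $(|r|+B)^2$. By (3) and the bounded second moments,
$$\mathbb E_{\rm min}(r+f)^2\ge\mathbb E_{\rm maj}(r+f)^2-o(1).$$
Expanding gives
$$2r\,(\mathbb E_{\rm maj}f-\mathbb E_{\rm min}f)\le\mathbb E_{\rm min}f^2+o(1).$$
The term $\mathbb E_{\rm min}f^2$ is bounded independently of $r$, and $r$ may be arbitrarily large with either sign. Hence

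$$\mathbb E_{\rm maj}\langle w_z,h\rangle-\mathbb E_{\rm min}\langle w_z,h\rangle\to0. \tag{14}$$

**Part (a).** By (13) and continuity, the minority loss of $h$ tends to $\varphi(0)$. Also,
$$R(h_0)=\alpha\varphi(1)+(1-\alpha)\varphi(0)+o(1).$$
The hypothesis therefore gives $\mathbb E_{\rm maj}\,\varphi(\langle w_z,h\rangle)\le\varphi(1)+o(1)$.

Since 1 is the only minimizer of $\varphi$, we get $\mathbb E_{\rm maj}\langle w_z,h\rangle\to1$. By (14), the same limit holds on the minority group. Thus
$$\mathbb E_{\rm min}|h-w_z|^2\le2-2\,\mathbb E_{\rm min}\langle w_z,h\rangle\to0 .$$

**Part (b).** Write $\mathbb E=\alpha\mathbb E_{\rm maj}+(1-\alpha)\mathbb E_{\rm min}$ and $\zeta=\mathbb E\langle w_z,h\rangle$. Then $\mathbb E|h|^2=\zeta^2+\mathbb E|h-\zeta w_z|^2$. By (13), (14) and Jensen's inequality,

$$\begin{aligned}R(h)&\ge1-2\alpha\zeta+a\alpha\zeta^2+\beta\,\mathbb E|h|^2-o(1)\\&=1-\alpha m+(a\alpha+\beta)(\zeta-m)^2+\beta\,\mathbb E|h-\zeta w_z|^2-o(1).\end{aligned}$$

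Direct calculation gives $R(mh_0)=1-\alpha m+o(1)$. So $\zeta-m\to0$ and $\mathbb E|h-mw_z|^2\to0$. Since $1-\alpha$ is bounded below, the same limit holds for $\mathbb E_{\rm min}$.

**Errors.** Put $m=1$ in case (a). If $|h-mw_z|<m/2$, then $\langle w_z-w_k,h\rangle>0$ for all $k\ne z$, so the prediction is the majority class $z$. By Markov's inequality, this happens on a fraction $1-o(1)$ of the minority examples.

**Part (c).** Under $h_{\rm lin}$ the correct logit leads by at least $K$, so $R(h_{\rm lin})\le Ke^{-K}$. A misclassified example has CE loss at least $\log2$. Hence $R(h)\to0$ forces both group errors to 0. ∎

## Appendix D: Proof for Proposition 1

(a) Consider a neuron with $a\ne0$, and put $r=K^{5/2}|a|$. On $\mathcal X$ it equals $f(\langle a,x\rangle/r)$, where $f(t)=\sigma(rt+b)$ for $t\in[-1,1]$. Reflect $f$ to obtain an $r$-Lipschitz function of period 4. Cauchy–Schwarz and Parseval's identity for $f'$ bound the sum of its absolute Fourier coefficients by $C(1+|b|+r)$. A neuron with $a=0$ is constant and obeys the same bound. Sum over the neurons.

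(b) By Bochner's theorem, $h(x)=\int c(\xi)e^{i\langle\xi,x\rangle}\,d\tau(\xi)$, where $\tau$ has mass at most 1 and $\int|c|^2d\tau\le B^2$. Hence $\|h\|_A\le\int|c|\,d\tau\le B$.

(c) Put $\varepsilon=1/(KJ\Lambda^J)$. The function $\tanh$ is analytic and bounded on the strip $|\operatorname{Im}t|\le1$. Its Chebyshev expansion on $[-2M,2M]$ therefore has error at most $CM(1+1/(2M))^{-r}$ at degree $r$. So some polynomial $f$ of degree $r\le CJM\log(\Lambda M)$ approximates it there within $\varepsilon$. Since $|f|\le2$ on $[-1,1]$, the absolute values of its coefficients sum to at most $C^r$.

Replace $\tanh$ by $f$ in every layer. On the support, the $\ell_1$ error $e_j$ in layer $j$ satisfies $e_0=0$ and $e_j\le\Lambda(e_{j-1}+\varepsilon)$. By induction, $e_j\le j\Lambda^j\varepsilon\le1/K$, and all perturbed pre-activations stay in $[-2M,2M]$.

By (a), the coordinates of $g_0$ have Fourier norm at most $N_0=C\Lambda^4$. By submultiplicativity, the new layer $j$ has Fourier norm at most $N_j=\Lambda(CN_{j-1})^r$. Thus $\log N_J\le(Cr)^J\log\Lambda$. ∎

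## Appendix E: Limitations

The hard tasks are constructed, and they depend on the budget $B$. The constants are large. The results make no quantitative prediction for standard benchmarks, and we report no experiments.

The lower bounds concern weight norms, not width with unrestricted weights. They cannot extend to all deep ReLU networks, by Theorem 2(b).

Theorem 3 concerns population risk and losses that are fixed as $K$ grows. It does not describe interpolation of small samples, or square losses rescaled with $K$. It covers the feature constraint analyzed in [1] and a penalty of the kind used there for ImageNet. It does not cover the per-sample normalization used there for smaller datasets. For normalized features, Corollary 1 and Theorem 2(c) show that collapsing every input is exponentially expensive in the worst case, while collapsing most inputs costs at most a quasi-polynomial.

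## Appendix F: Detailed Comparison with Some Studies

Yang et al. [1] prove that a fixed ETF induces collapse under any imbalance when the features are free. Our results are consistent with that theorem. They measure how large a two-layer backbone must be, in the worst case, before its conclusion becomes attainable.

Safran, Reichman and Valiant [15] study the *value* of the maximum of $K$ uniform inputs. Under an exponential bound on the weights, they show that two-layer networks need width $K^\ell$ for accuracy $K^{-\Theta(\ell)}$. We study the *position* of the maximum under a worst-case law, and obtain a nearly tight exponential norm bound at constant accuracy.

The closest lower bounds come from communication complexity. Given two bit strings $a$ and $b$, assign the scores $a_k+b_k$ to $K-1$ classes and the score $3/2$ to the last class. The last class wins exactly when the strings are disjoint. Razborov's bound [18] then leads to a cost of $e^{\Omega(\sqrt K)}$ for uniformly accurate, unnormalized collapse. A similar reduction from [19] leads to the exponent $K^{1/3}$ for exact collapse in direction. We claim no novelty for these two special cases, and our proofs do not use them.

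The new ingredient is the distribution of Lemma 1, under which the alignment is bounded by the mean squared feature length under the *same* law. This gives the trade-off over the whole range of budgets, the exponent $\sqrt K$ for any fixed positive cosine, and the description of all near-minimizers in Theorem 3.
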